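# Dimension-dependent Complexity of Quantum Linear System Solvers with Row Access

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum linear system (QLS) with condition number $\kappa$ and sparsity $s$ can be solved to error $\epsilon$ with $O(\kappa\sqrt s\,L)$ queries, where $L=\ln(1/\epsilon)$, if the non-zero entries can be located both by row and by column. Mori, Kikuchi, Benedetti and Rosenkranz state their $\Omega(\kappa\sqrt s)$ lower bound for an oracle that locates entries by row only. We show that, for general $N\times N$ matrices in this model, the dimension takes the place of the sparsity. We allow heralded solvers and assume that $N$, $\kappa$ and $1/\epsilon$ exceed an absolute constant. For every $s\ge3$ we prove the lower bound $\Omega(\min\{N,\kappa\sqrt{NL}\})$. For constant $s\ge2$ and $\kappa^{14}L\le N^{0.99}$ we prove that the query complexity is
$$\Theta\Big(\kappa\sqrt{NL\min\{L,\log N\}}\Big).$$
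In this range, the dependence on $\log(1/\epsilon)$ changes from linear to square root at $\epsilon\approx1/N$. For constant sparsity, the same bounds hold for real symmetric matrices given as an unsorted list of non-zero entries.

## 1 Introduction

The optimality of a quantum algorithm is a statement about a particular way of accessing its input. In the quantum linear system (QLS) problem [1], the input is an invertible $N\times N$ matrix $A$, and the task is to prepare the normalized state $|x\rangle\propto A^{-1}|b\rangle$ to error $\epsilon$. The cost is usually expressed through the condition number $\kappa$, the sparsity $s$, and $L:=\ln(1/\epsilon)$. Much of the interest in QLS comes from the absence of $N$ in the query count.

With a block encoding of $A$, $O(\kappa L)$ queries suffice [2]. For sparse access, Mori, Kikuchi, Benedetti and Rosenkranz [3] gave the lower bound $\Omega(\kappa\sqrt s)$ at constant error and asked for the joint dependence on all parameters. The bound $\Omega(\kappa\sqrt s\,L)$ has since been proved by Patel [4], by Bravo-Prieto, Harrow and Kothari [5], and by Berry, Rawat, Simon and Low [6]. The last two works also give matching algorithms.

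This does not determine how far the lower bound can be raised in the model of Ref. [3]. There, $A$ need not be Hermitian, and the position oracle lists the non-zero entries of a *row*. The algorithm of Ref. [5] also uses the position oracle of $A^\dagger$. The two models agree for Hermitian matrices. In general, knowing which unknowns occur in an equation does not tell us which equations contain an unknown. A related distinction has been studied for classical matrix-vector algorithms [7].

With row access alone, permutation inversion [8] gives an $\Omega(\sqrt N)$ lower bound, and running Ref. [5] as if $A$ were dense gives an $O(\kappa\sqrt N\,L)$ upper bound. We know of no earlier work on the gap between them. Composing PARITY with independent search problems, as in Refs. [3, 5], does not close it. The $\kappa L$ searches must share $N$ rows, so together they cost only $O(\sqrt{N\kappa L})$.

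We prove three results for row access, with $N$, $\kappa$ and $1/\epsilon$ larger than an absolute constant.

1. For $s\ge3$, QLS requires $\Omega(\min\{N,\kappa\sqrt{NL}\})$ queries. At constant error and sparsity this is tight for all $\kappa$. In particular, when $\kappa\ge\sqrt N$, no solver is asymptotically better than reading the matrix.
2. For $s\ge2$ and $\kappa^{14}L\le N^{0.99}$, QLS requires $\Omega(\kappa\sqrt{NL\min\{L,\log N\}})$ queries. If also $\epsilon\ge1/N$, then 2-sparse systems are as hard as dense ones.
3. A heralded solver uses $O(s^{3/2}\kappa\sqrt{NL\log N})$ queries. For constant $s$, the second bound is therefore tight throughout its range, and no lower bound of the form $\Omega(\kappa\sqrt N\,L)$ holds when $L\gg\log N$.

The second result rests on a lower bound for following a chain of pointers through a shuffled table. It shows that searches which must be done in sequence do not enjoy the savings available to independent ones.

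Section 2 defines the access model and the Boolean problems that we use. Sections 3 and 4 prove the two lower bounds, and Section 5 gives the algorithm. Section 6 describes what remains open. The pointer-chasing bound is proved in Appendix A.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use the $\ell^2$-norm for vectors and the spectral norm for matrices. All implied constants are absolute unless stated otherwise. **Throughout, $N$, $\kappa$ and $1/\epsilon$ exceed a sufficiently large absolute constant.** We often use the Schur test: a non-negative matrix with row sums at most $a$ and column sums at most $a'$ has norm at most $\sqrt{aa'}$.

**Problem 1 (QLS).** Let $A\in\mathbb C^{N\times N}$ have at most $s$ non-zero entries in each row and column, with $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$. Given a state $|b\rangle$, report success with probability at least $1/2$. Conditioned on success, output a state within trace distance $\epsilon$ of $|x\rangle=A^{-1}|b\rangle/\|A^{-1}|b\rangle\|$.

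This heralded convention is that of Ref. [5]. A solver with $\ell^2$-error $\epsilon$, as in Ref. [3], also solves Problem 1, so our lower bounds apply to it. Preparing and unpreparing $|b\rangle$ is free.

**Definition 1 (Row access [3]).** The matrix is given by
$$\mathcal P_A^{\rm pos}|i,\nu\rangle=|i,j(i,\nu)\rangle,\qquad \mathcal P_A^{\rm val}|i,j,z\rangle=|i,j,z\oplus A_{ij}\rangle,$$
where the distinct indices $j(i,1),\dots,j(i,s)$ include all non-zero positions of row $i$. Inverse and controlled calls are allowed.

Let $\mathsf Q(N,s,\kappa,\epsilon)$ be the worst-case query complexity of Problem 1 with row access. It is non-decreasing in $s$, $\kappa$ and $1/\epsilon$. In our hard instances the entries are dyadic, and $j(i,\cdot)$ lists first the non-zero positions of row $i$ and then the others, each in increasing order.

Our lower bounds use the multiplicative adversary method [9, 10] in the following form. Let $\mathcal D$ be a set of strings of length $n$ over a finite alphabet, and regard $\chi:\mathcal D\to\{\pm1\}$ as a diagonal operator on $\mathbb C^{\mathcal D}$. Let $u$ be the uniform unit vector. A *probe* at position $i$ is a diagonal unitary $\mathcal O$ whose entry at a string $X$ depends only on the symbol $X(i)$.

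**Definition 2 (Potential).** A $(\beta,\mu)$-potential for $\chi$ is a matrix $\Gamma\succeq I$ such that $\Gamma u=u$,
$$\|\Gamma^{-1/2}\chi\,\Gamma^{-1/2}\|\le\beta,\qquad\text{and}\qquad \mathcal O^\dagger\Gamma\mathcal O\preceq(1+\mu)\Gamma\ \text{ for every probe }\mathcal O.$$

**Lemma 1 (Reduction to QLS).** *Let $\chi$ have a $(\beta,\mu)$-potential, and let $\beta^m\le\epsilon^2$. Suppose that each $(X_1,\dots,X_m)\in\mathcal D^m$ defines an instance of Problem 1, all with the same $|b\rangle$, such that:*

*(a) each row of $A$ is fixed, or is a function of one symbol $X_g(i)$ whose location $(g,i)$ is determined by the row index;*

*(b) a fixed Hermitian $Z$ with $\|Z\|\le1$ always satisfies $\langle x|Z|x\rangle\prod_g\chi(X_g)\ge4\epsilon$.*

*Then $\mathsf Q(N,s,\kappa,\epsilon)\ge L/(2\mu)$.*

*Proof.* By (a), a solver with $T$ matrix queries can be simulated with $2T$ queries to the strings. Measure $Z$ on success, and output $0$ on failure. The solver's error changes the conditional expectation of $Z$ by at most $2\epsilon$. By (b), the expected product of the output and $\prod_g\chi(X_g)$ is therefore at least $\epsilon$.

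Purify this algorithm and hold its input in the state $u^{\otimes m}$. In the Fourier basis of the answer register, a query applies a probe to one input factor, controlled by the algorithm's registers. All other gates act trivially on the input. The expectation of $\Gamma^{\otimes m}$ starts at $1$ and hence ends at most at $(1+\mu)^{2T}$. The expected product above is the expectation of $\chi^{\otimes m}\otimes Z'$ for some $\|Z'\|\le1$, so
$$\epsilon\le\beta^m(1+\mu)^{2T}\le\epsilon^2e^{2\mu T}.\qquad\square$$

The first Boolean problem is $\mathrm{MISSING}_{K,n}$, a relative of the surjectivity problem of Ref. [11]. Let $K$ be even and $n\ge2K$. The alphabet consists of the *items* $1,\dots,K$ and $n-K+1$ distinct *dummies*. An input lists, in any order, all symbols except one item $e$. Its value is $\chi=(-1)^e$.

**Lemma 2.** *$\mathrm{MISSING}_{K,n}$ has a $(\beta,\mu)$-potential with $\beta=1/21$ and $\mu=O(1/\sqrt{Kn})$.*

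*Proof.* Consider the following random move. Choose uniformly an item $e'$ of parity opposite to $e$, and a dummy $d$. Write $e$ at the position of $d$, and $d$ at the position of $e'$. The move is undone by choosing $e$ and $d$, so its transition matrix $M$ is symmetric. Also $M\chi=-\chi M$.

As in Ref. [10], take $\Gamma$ affine in $M$, namely $\Gamma=I+220(I-M)$. Then $\Gamma\succeq I$, $\Gamma u=u$, and
$$\Gamma^{-1/2}\chi\,\Gamma^{-1/2}=(221^2I-220^2M^2)^{-1/2}\chi$$
has norm at most $1/21$.

The moves that alter position $i$ form a matrix $F+F^{\mathsf T}$, where $F$ consists of those replacing an item at $i$ by a dummy. Their total weight is at most $2/K$ out of any string and at most $1/(n-K+1)$ into any string. Thus $\|F\|\le2/\sqrt{Kn}$. All other moves commute with a probe $\mathcal O$ at $i$, so $\|[\mathcal O,\Gamma]\|=O(1/\sqrt{Kn})$. $\square$

The second problem is $\mathrm{CHASE}_{k,w}$, the shuffled version of pointer chasing in the sense of Ref. [12]. Its *nodes* form $k$ layers $V_t=\{t\}\times[w]$. The data are permutations $f_1,\dots,f_{k-1}$ of $[w]$ and a function $f_k:[w]\to\{\pm1\}$. For $v=(t,a)$, write $f(v)=f_t(a)$. An input lists, in any order, the $kw$ records $(v,f(v))$ and $kw$ distinct dummies, so $n=2kw$. Its value is
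$$\chi=f_k(f_{k-1}(\cdots f_1(1)\cdots)).$$

**Lemma 3.** *If $1\le h\le k-1$ and $w\ge k^{13}e^{4h}$, then $\mathrm{CHASE}_{k,w}$ has a $(\beta,\mu)$-potential with*
$$\beta=4e^{-h/2},\qquad \mu=O\Big(\frac{h}{k\sqrt{kw}}\Big).$$

We prove this in Appendix A. Taking $h=6$ shows that, for $k\ge7$ and $w\ge e^{24}k^{13}$, computing CHASE with bounded error takes $\Omega(k\sqrt n)$ queries. This is the cost of $k$ successive Grover searches. Certificates have size $k$, so the positive-weight adversary method cannot give more than $O(\sqrt{kn})$ [13].

## 3 Lower bound in condition number and dimension

We first reduce from the parity of several MISSING instances. Each listed item forces an unknown to vanish, so the solution has to pass through the missing item.

**Theorem 1.** *For $s\ge3$,*
$$\mathsf Q(N,s,\kappa,\epsilon)=\Omega\big(\min\{N,\kappa\sqrt{NL}\}\big).$$

*Proof.* By increasing $\epsilon$, we may assume $L\le N/100$. Put $m=\lfloor L\rfloor$ and $n=\lfloor N/(3m)\rfloor$. Let $K=2^H\ge2$ be the largest power of two not exceeding $\min\{n/2,c\kappa^2\}$, for a small absolute constant $c$. Let $X_1,\dots,X_m$ be inputs to $\mathrm{MISSING}_{K,n}$, with missing items $e_1,\dots,e_m$.

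For each block $g\in[m]$, take two complete binary trees of height $H$ that share the leaves $[K]$. Call their roots $p_g$ and $q_g$. Add an initial path from a vertex $\alpha$ to a vertex $q_0$, with heights $0,1,\dots,H$. Add a final path that continues from $q_m$ through heights $H-1,\dots,0$ and ends at $\omega$. Each dummy of each block is an isolated vertex of height $0$.

There is one unknown $y_v$ per vertex, and the equations are as follows.

1. $y_\alpha=1$. Every later vertex $v$ of either path satisfies $y_v=y_{v'}$, where $v'$ precedes it.
2. An internal tree vertex $v$ with children $v',v''$ satisfies $y_v=y_{v'}+y_{v''}$. In the tree rooted at $q_g$, a leaf $e$ enters as $(-1)^ey_e$.
3. $y_{p_g}=y_{q_{g-1}}/2$ for each $g\in[m]$.
4. For each $(g,i)$, the vertex $v=X_g(i)$ of block $g$ satisfies $y_v=0$.

Each block has $n+2K-1$ unknowns and as many equations. The system is thus square, of dimension at most $3mn\le N$, and we pad it with an identity block. It is 3-sparse in rows and columns and satisfies Lemma 1(a).

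We now rescale it. Let $\rho=5/4$, so that $1<\rho^2<2$. Substitute $y_v=\rho^{\mathrm{ht}(v)}x_v$, and divide each equation by $\rho^{\mathrm{ht}(v)}$, where $v$ is the vertex on its left side. Call the resulting matrix $A_0$. Its non-zero entries have modulus $1/2$, $4/5$, $1$ or $5/4$. Hence $A=\frac5{32}A_0$ is dyadic and $\|A\|\le1$.

To bound the inverse, let $A_0x=r$ for an arbitrary $r$. In the $y$ variables, an equation at height $d$ has a source term equal to $\rho^d$ times its entry of $r$. Write $r_g$ for the part of $r$ in block $g$, and $r_0,r_{m+1}$ for the parts on the paths. Equations 2 and 4 give, for each tree vertex $v$ in block $g$,
$$y_v=\begin{cases}z_v\pm y_{e_g}&\text{if $v$ is $e_g$ or an ancestor of $e_g$},\\ z_v&\text{otherwise.}\end{cases}\tag{3.1}$$
Here $z_v$ is a signed sum of the sources of those equations in the subtree of $v$. If $v$ has height $d$ and $r_{[v]}$ is the corresponding part of $r$, then Cauchy–Schwarz gives
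$$|z_v|^2\le\sum_{j=0}^d2^{d-j}\rho^{2j}\,\|r_{[v]}\|^2=O(2^d)\|r_{[v]}\|^2 .$$
Subtrees of equal height in one tree are disjoint, so $\sum_v|z_v|^2=O(K)\|r_g\|^2$ in block $g$.

The sources on a path, or in equation 3, add up to $O(\rho^H)=O(\sqrt K)$ times the norm of their part of $r$. With $y_{e_0}:=0$, equation 3 therefore implies
$$|y_{e_g}|\le\tfrac12|y_{e_{g-1}}|+O(\sqrt K)(\|r_{g-1}\|+\|r_g\|),$$
and so $\sum_g|y_{e_g}|^2=O(K)\|r\|^2$. Every path vertex likewise has $|y_v|=O(\sqrt K)\|r\|$. On returning to the $x$ variables, the squared contributions along a path, or along the ancestors of $e_g$, carry the summable weights $\rho^{-2d}$. Dummy and padding unknowns equal their entries of $r$. We conclude that $\|x\|^2=O(K)\|r\|^2$, so $\|A^{-1}\|\le\kappa$ when $c$ is small enough.

For the original right-hand side, all $z_v$ vanish. Then $|y_{e_g}|=2^{-g}$, and the solution of the $A_0$ system satisfies
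$$x_\alpha=1,\qquad x_\omega=2^{-m}\prod_g(-1)^{e_g},\qquad\|x\|=O(1).$$
Since $2^{-m}\ge\epsilon^{\ln2}$, the observable $Z=|\alpha\rangle\langle\omega|+|\omega\rangle\langle\alpha|$ satisfies Lemma 1(b) for sufficiently small $\epsilon$. Also $21^{-m}\le\epsilon^2$. Lemmas 1 and 2 give
$$\mathsf Q=\Omega(L\sqrt{Kn})=\Omega(\min\{Ln,\kappa L\sqrt n\})=\Omega(\min\{N,\kappa\sqrt{NL}\}).\qquad\square$$

## 4 Lower bound in condition number, dimension and target error

To strengthen the dependence on $\epsilon$, we replace MISSING by CHASE. The matrix is a clock matrix of the kind used in Refs. [1, 3], with its equations listed in an unknown order.

**Theorem 2.** *For $s\ge2$ and $\kappa^{14}L\le N^{0.99}$,*
$$\mathsf Q(N,s,\kappa,\epsilon)=\Omega\Big(\kappa\sqrt{NL\min\{L,\log N\}}\Big).$$

*Proof.* Round $\kappa$ down to a power of two, and set
$$h=\min\{L,10^{-3}\ln N\},\quad m=\Big\lceil\frac{8L}h\Big\rceil,\quad k=\Big\lceil\frac{\kappa h}{200}\Big\rceil,\quad w=\Big\lfloor\frac N{\kappa L}\Big\rfloor.$$
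By the standing assumption, $h\ge6$ and $h+1\le k\le\kappa h/100$. Hence $km\le0.09\kappa L$. Moreover,
$$w\ge\lfloor\kappa^{13}N^{0.01}\rfloor\ge\kappa^{13}e^{5h}\ge k^{13}e^{4h}.$$
Lemma 3 applies and gives $\beta^m\le e^{-hm/4}\le\epsilon^2$.

For an input $X$ to $\mathrm{CHASE}_{k,w}$, define gates on $\mathbb C^w$ by $F_t|a\rangle=|f_t(a)\rangle$ for $t<k$, and $F_k|a\rangle=f_k(a)|a\rangle$. The $2k$ gates
$$F_1,\dots,F_{k-1},F_k,I,F_{k-1}^{-1},\dots,F_1^{-1}\tag{4.1}$$
map $|1\rangle$ to $\chi(X)|1\rangle$. Put $\tau=\kappa+2km$. Let $U_1,\dots,U_{\tau+\kappa-1}$ consist of $\kappa$ identity gates, then the gates (4.1) for each of $X_1,\dots,X_m$, then $\kappa-1$ identity gates. Define
$$A_0=\tfrac12(I-\gamma B),\qquad B=\sum_{t=1}^{\tau+\kappa-1}U_t\otimes|t\rangle\langle t-1|,\qquad\gamma=1-\frac2\kappa .$$
This matrix is 2-sparse. Since $\|B\|\le1$, we have $\|A_0\|\le1$ and $\|A_0^{-1}\|\le\kappa$.

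Each record $(v,f(v))$ determines one non-zero entry in each of two gates of (4.1). These gates are $F_t$ and $F_t^{-1}$ for $v\in V_t$ with $t<k$, and $F_k$ and $I$ for $v\in V_k$. The record thus determines two complete rows of $A_0$. Every row belonging to a gate of (4.1) arises exactly once in this way.

Pad $A_0$ with an identity block to dimension $N$, and assign two padding rows to each dummy of each string. There is room, because
$$w(\tau+\kappa)+2kwm\le w\kappa(2+0.36L)\le N.$$
Let $A$ be the row permutation of the padded matrix that puts the two rows of the symbol $X_g(i)$ at two fixed indices reserved for $(g,i)$. All other rows stay at fixed indices. Then Lemma 1(a) holds.

Let $|b\rangle$ be the basis vector of the fixed row that corresponds to $|1\rangle|0\rangle$. Permuting equations changes neither the singular values nor the solution, so
$$|x\rangle\propto\sum_{t=0}^{\tau+\kappa-1}\gamma^t\,U_t\cdots U_1|1\rangle\otimes|t\rangle.$$
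The first register is $|1\rangle$ for $t<\kappa$, and $\prod_g\chi(X_g)|1\rangle$ for $t\ge\tau$. Take
$$Z=|1\rangle\langle1|\otimes\sum_{t=0}^{\kappa-1}\big(|t\rangle\langle t+\tau|+|t+\tau\rangle\langle t|\big),$$
which has norm one. Using $e^{-3/\kappa}\le\gamma\le e^{-2/\kappa}$, we obtain
$$\langle x|Z|x\rangle\prod_g\chi(X_g)\ge2\gamma^\tau(1-\gamma^{2\kappa})\ge\gamma^\tau\ge e^{-3-0.54L}\ge4\epsilon$$
for $L\ge10$. Lemmas 1 and 3 now give
$$\mathsf Q=\Omega\Big(L\,\frac kh\sqrt{kw}\Big)=\Omega\big(\kappa\sqrt{NLh}\big).\qquad\square$$

## 5 Matching upper bound

We now show that the change at $\epsilon\approx1/N$ in Theorem 2 is a property of the problem. We use the following result [5, Theorem 4]: given sparse access to both $A$ and $A^\dagger$, with position lists of length $d$, Problem 1 can be solved with $O(\kappa\sqrt d\,L)$ queries. For $d=N$ the position oracles are trivial. Reading all rows is also an option. Hence
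$$\mathsf Q(N,s,\kappa,\epsilon)=O(\min\{Ns,\kappa\sqrt N\,L\}).\tag{5.1}$$

The improvement comes from the fact that $q$ columns can be found together for $O(\sqrt q)$ times the price of one.

**Lemma 4.** *There is a unitary $U$ on $\mathbb C^{N+1}\otimes\mathbb C^{N+1}$ with $\langle i,0|U|j,0\rangle=A_{ij}/\sqrt s$ for $i,j\in[N]$, such that $U^{\otimes q}$ and its inverse can be implemented exactly with $O(s\sqrt{Nq})$ queries, for every $q\ge1$.*

*Proof.* Fix a rule for taking square roots, and define unit vectors
$$|\psi_j\rangle=s^{-1/4}\sum_i\sqrt{A_{ij}}\,|i\rangle+c_j|0\rangle,\qquad|\varphi_i\rangle=s^{-1/4}\sum_j\overline{\sqrt{A_{ij}}}\,|j\rangle+c_i'|0\rangle$$
with $c_j,c'_i\ge0$. This is possible because rows and columns have $\ell^1$-norm at most $\sqrt s$. Let $V_{\rm c}$ prepare $|\psi_j\rangle$ in the second register, controlled on $j$ in the first, by a unitary that depends only on column $j$. Define $V_{\rm r}$ in the same way from $|\varphi_i\rangle$. Both act trivially on control value $0$. Then $U=V_{\rm r}^\dagger\,\mathrm{SWAP}\,V_{\rm c}$ has the required entries.

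Reading $q$ rows takes $O(s\min\{q,N\})$ queries. To read $q$ columns, mark the pairs $(i,\nu)\in[N]\times[s]$ that point to a non-zero entry in one of them. At most $t=s\min\{q,N\}$ pairs are marked.

All marked pairs can be found with certainty using $O(\sqrt{Nst})$ queries (cf. [17]). For $t'=t,t-1,\dots,1$, run exact Grover search tuned to $t'$ marked pairs, and unmark any pair found. After round $t'$, fewer than $t'$ remain. The column data are thus computed without error, so they can be computed in superposition, used, and uncomputed. $\square$

Our solver applies an eigenstate filter, as in Ref. [14], written as a binomial combination of walk powers, as in Ref. [15]. We cut long powers into pieces that run in parallel and join the pieces by postselected teleportation [16]. The small weights of the long powers compensate for the small postselection amplitudes.

**Theorem 3.** *For every $s$,*
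$$\mathsf Q(N,s,\kappa,\epsilon)=O\big(s^{3/2}\kappa\sqrt{NL\log N}\big).$$

*Proof.* Let $P_b=I_N-|b\rangle\langle b|$ and $G=A^\dagger P_bA/s$. Then $0\preceq G\preceq I$ and $G|x\rangle=0$. For $y\perp x$,
$$\|P_bAy\|=\min_{c\in\mathbb C}\|A(y-cx)\|\ge\|y\|/\kappa .$$
Thus the other eigenvalues of $G$ are at least $1/(s\kappa^2)$. With $r=\lceil s\kappa^2\ln(2/\epsilon)\rceil$, the filter $(I-G)^r$ fixes $|x\rangle$ and has norm at most $\epsilon/2$ on its orthogonal complement.

Define
$$\Pi=I_N\otimes|0\rangle\langle0|,\qquad\Pi'=U^\dagger(P_b\otimes|0\rangle\langle0|)U,\qquad W=(2\Pi-I)(I-2\Pi').$$
On the range of $\Pi$ we have $\Pi\Pi'\Pi=G$. By Jordan's lemma, $\Pi W^j\Pi$ acts as $\cos2j\theta$ on an eigenvector of $G$ with eigenvalue $\sin^2\theta$. Expanding $\cos^{2r}\theta$ gives
$$(I-G)^r=\sum_{j=-r}^rp_j\,\Pi W^j\Pi,\qquad p_j=4^{-r}\binom{2r}{r+j}.\tag{5.2}$$

Let $D=(N+1)^2$ be the dimension on which $W$ acts, and put $\ell=\sqrt{2r\ln D}$. For $j\ne0$, set $q_j=\lceil j^2/\ell^2\rceil$. Since $|j|\le r\le\ell^2$, we have $q_j\le|j|$. Split $W^j$ into $q_j$ powers of $W^{\pm1}$, each of length at most $2|j|/q_j$.

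Prepare $q_j-1$ maximally entangled pairs of $D$-dimensional registers. Apply the first piece to the input, and each later piece to the second half of its own pair. Project the output of each piece except the last, together with the first half of the next pair, onto the maximally entangled state. Each projection teleports with amplitude $1/D$. This circuit therefore block-encodes $D^{1-q_j}W^j$ exactly. The pieces act on different registers, so by Lemma 4 its cost is
$$O\Big(\frac{|j|}{q_j}\,s\sqrt{Nq_j}\Big)=O(s\ell\sqrt N).\tag{5.3}$$

Set $q_0=1$, and take the linear combination of these circuits with weights $p_jD^{q_j-1}$. The circuits can be padded to the same number of queries and run under the control of $j$, so the cost is still (5.3). By (5.2), we obtain a block encoding of $(I-G)^r/a$, where
$$a=\sum_jp_jD^{q_j-1}\le\sum_jp_je^{j^2/(2r)}=\mathbb E_g\cosh^{2r}\!\Big(\frac g{2\sqrt r}\Big)\le\mathbb E_g\,e^{g^2/4}=\sqrt2$$
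and $g$ is a standard Gaussian variable.

Finally, use (5.1) at constant error to prepare a state with weight at least $1/2$ on $|x\rangle$, at cost $O(\kappa\sqrt N)$. Apply the filter. The two steps succeed together with probability at least $1/8$. The resulting state has weight at most $\epsilon^2/4$ orthogonal to $|x\rangle$, so its trace distance from $|x\rangle$ is at most $\epsilon/2$. Six attempts raise the success probability above $1/2$. $\square$

Theorems 2 and 3 and Eq. (5.1) give the tight bounds.

**Corollary 1.** *Let $\kappa^{14}L\le N^{0.99}$. For each constant $s\ge2$,*
$$\mathsf Q(N,s,\kappa,\epsilon)=\begin{cases}\Theta(\kappa\sqrt N\,L)&\text{if }\epsilon\ge1/N,\\ \Theta(\kappa\sqrt{NL\log N})&\text{if }\epsilon\le1/N.\end{cases}$$
*The first line holds uniformly for all $2\le s\le N$.*

The same phenomenon occurs for symmetric matrices in another common storage format. A *coordinate list* is an array of $s$ slots per dimension. It contains each non-zero triple $(i,j,A_{ij})$ once, in arbitrary order, with blanks in the unused slots. A query reads one slot.

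**Corollary 2.** *For constant $s$, Theorems 1–3 and Corollary 1 hold, under their stated hypotheses, for real symmetric matrices of dimension $2N$ given as coordinate lists.*

*Proof.* Our hard matrices are real. Replace $A$ by $\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix}$ and $b$ by $(b,0)$. This preserves the sparsity and the singular values, and the solution becomes $(0,x)$. Reserve $2s$ slots for the entries of each row of $A$ and their mirror images. Each slot depends on one row of $A$, so the proof of Lemma 1 applies.

For the upper bounds, the search in Lemma 4 finds both rows and columns in the list. A block encoding with inverse norm at most $\kappa'$ yields a solver with $O(\kappa'L)$ calls [2]. Applying this to $U$ replaces (5.1), and the proof of Theorem 3 is otherwise unchanged. $\square$

## 6 Discussion

With row access alone, the bound $\Omega(\kappa\sqrt s)$ can be raised to $\Omega(\min\{N,\kappa\sqrt N\})$ already for $s=3$. This is consistent with the $\Theta(\kappa\sqrt s\,L)$ complexity under two-sided access, and it measures what the column oracle is worth.

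Our characterization is not complete. For constant $s\ge3$ and $\kappa^{14}L>N^{0.99}$, Theorem 1 and the upper bounds can differ by a factor $O(\sqrt{\min\{L,\log N\}})$. We have not optimized the exponent $14$, which comes from the error terms in Appendix A. For growing $s$, the dependence on $s$ when $\epsilon\ll1/N$ is also open. Theorem 3 concerns heralded output and counts queries only.

Finally, our hard instances rely on the order of the equations being unrelated to the order of the unknowns. For an unpermuted matrix $I-\gamma B$ with $\|B\|\le1$, row access lets an algorithm walk along $B$ in one direction. It would be interesting to know whether this allows a sublinear dependence on $\kappa$.

## Appendix A: Proof of Lemma 3

The potential measures how long an initial segment of the pointer chain is known to the algorithm. This idea comes from compressed-oracle analyses of hash chains [18, 19]. Our inputs are permutations, so we test whether a record is unknown by averaging over transpositions; see Ref. [20] for a related treatment of permutations. A second term of the potential charges for knowledge of typical nodes, which could otherwise let the chain advance many steps at once.

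Put $\delta=(kw)^{-1/2}$. Since $w\ge k$, we have $\delta^2\le1/w\le\delta$. In operator identities, $O(\cdot)$ denotes an operator of that norm.

### A.1 Averaging operators

Number the dummies $1,\dots,kw$ and the nodes $kw+1,\dots,2kw$. An input is a pair $(\sigma,f)$, where $\sigma(i)$ is the node or dummy at position $i$. For a node $v$, define two symmetric stochastic matrices.

- $J_v$ replaces $\sigma$ by $(v'\,v)\circ\sigma$, for a uniform $v'\le v$.
- For $v\in V_t$ with $t<k$, $Y_v$ exchanges $f(v)$ and $f(v')$ for a uniform $v'\in V_t$. For $v\in V_k$, it resamples the sign $f(v)$.

The $J_v$ are affine functions of the Jucys–Murphy elements, so they commute with one another [21]. They also commute with every $Y_{v'}$, and $Y$ operators in different layers commute. Within a layer, $[Y_v,Y_{v'}]=O(1/w)$, because the two random moves fail to commute with probability at most $3/w$. Set
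$$Q_v=J_v^2Y_v^2,\qquad\Delta=\frac1w\sum_v(I-Q_v),$$
where the sum is over all nodes. Then $0\preceq Q_v\preceq I$ and $Q_vu=u$.

Fix a probe $\mathcal O$ at position $i$. Let $E_v$ project onto $\sigma(i)=v$. From any $\sigma$, at most one choice in $J_v$ results in $\sigma(i)=v$. The Schur test gives
$$\|E_vJ_v\|\le\delta.\tag{A.1}$$
Thus $S_v:=E_vJ_v^2+J_v^2E_v$ has norm at most $2\delta$. We claim that
$$[\mathcal O,Q_v]=[\mathcal O,Y_v^2S_v]+O(1/w).\tag{A.2}$$

To see this, drop the subscript and write $\bar E=I-E$. By (A.1),
$$Q-Y^2S=\bar EQ\bar E-EQE=(\bar EJ\bar E)^2(\bar EY)^2+O(\delta^2).$$
The operator $\bar EJ\bar E$ does not change the symbol at $i$, so it commutes with $\mathcal O$. When $\sigma(i)\ne v$, the move $Y$ changes that symbol only by exchanging $f(v)$ with $f(\sigma(i))$, which has weight $1/w$. Hence $\|[\mathcal O,\bar EY]\|\le2/w$, and (A.2) follows.

In particular, $[\mathcal O,Q_v]=O(\delta)$. The $E_v$ have orthogonal ranges, so $\|\sum_vE_vQ_v\|\le\sqrt{kw}\,\delta=1$. Since $Y_v^2S_v=E_vQ_v+Q_vE_v$, summing (A.2) gives
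$$[\mathcal O,\Delta]=O(k/w).\tag{A.3}$$

### A.2 Operators that follow the chain

For $v=(t,a)$, let $P_v$ project onto the inputs whose chain visits $v$, that is, $f_{t-1}\circ\cdots\circ f_1(1)=a$. It depends only on $f_1,\dots,f_{t-1}$. It therefore commutes with $\mathcal O$, with all $J$ and $E$ operators, and with the $Y$ operators of layers $t,\dots,k$. Define
$$\hat Q_t=\sum_{v\in V_t}P_vQ_v,$$
and define $\hat J_t,\hat Y_t,\hat S_t$ in the same way. These operators are block diagonal with respect to $\{P_v\}_{v\in V_t}$. Hence $0\preceq\hat Q_t\preceq I$ and $\hat Q_tu=u$, and (A.2) gives
$$C_t:=[\mathcal O,\hat Q_t]=\mathcal O\hat Y_t^2\hat S_t-\hat Y_t^2\hat S_t\mathcal O+O(1/w),\qquad\|C_t\|=O(\delta).\tag{A.4}$$

We measure the knowledge of a typical node in layer $t$ by the seminorm
$$|\xi|_t^2=\frac1w\sum_{v\in V_t}\|(I-Q_v)\xi\|^2\le\langle\xi,\Delta\xi\rangle.$$
If $\|M\|\le c$ and $\|[M,Q_v]\|\le c'$ for all $v\in V_t$, then
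$$|M\xi|_t\le c|\xi|_t+c'\|\xi\|.\tag{A.5}$$
We use (A.5) in the following cases, where $t'<t$.

| $M$ | $c$ | $c'$ |
|---|---|---|
| $\hat J_{t'},\ \hat Y_{t'},\ I-\hat Q_{t'}$ | $1$ | $0$ |
| $\mathcal O,\ \hat Q_t$ | $1$ | $O(\delta)$ |
| $\hat S_{t'}$ | $2\delta$ | $O(\delta^2)$ |

The first two rows follow from the commutation relations above. For the last, let $v'\ne v$. The only term of $J_v$ that can fail to commute with $E_{v'}$ is $(v'\,v)$, and its weight is at most $\delta^2$.

We next show that resampling a pointer sends the chain to a typical node in every later layer:
$$\|(I-\hat Q_t)\hat Y_{t'}\xi\|\le|\xi|_t\qquad(t'<t).\tag{A.6}$$
After the move $\hat Y_{t'}$, the node visited in layer $t$ is uniform, because the intervening maps are bijections. The Schur test gives $\|P_v\hat Y_{t'}\|\le w^{-1/2}$ for $v\in V_t$. Now
$$(I-\hat Q_t)\hat Y_{t'}\xi=\sum_{v\in V_t}P_v\hat Y_{t'}(I-Q_v)\xi$$
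is an orthogonal sum, which proves (A.6).

It follows that a query rarely advances the chain by more than one step. For $t<k$,
$$\|(I-\hat Q_{t+1})C_t\xi\|=O\big(\delta|\xi|_{t+1}+\|\xi\|/w\big).\tag{A.7}$$
Indeed, insert (A.4) and commute $I-\hat Q_{t+1}$ past the leading $\mathcal O$, at cost $O(\delta^2)\|\xi\|$. By (A.6), the left side is then at most
$$|\hat Y_t\hat S_t\xi|_{t+1}+|\hat Y_t\hat S_t\mathcal O\xi|_{t+1}+O(\|\xi\|/w),$$
and (A.5) gives (A.7). The same bound holds for $C_t^\dagger$, since $\mathcal O^\dagger$ is also a probe.

### A.3 The potential

Let $\lambda=e^{h/(k-1)}$ and $\Lambda=k^2e^h$. Put $R_0=I$ and $R_j=(I-\hat Q_j)R_{j-1}$. Define
$$\Gamma=I+\sum_{j=1}^{k-1}(\lambda^j-\lambda^{j-1})R_j^\dagger R_j+\Lambda^2\Delta.$$
This matrix does not depend on the probe, and it satisfies $\Gamma\succeq I$ and $\Gamma u=u$.

Fix a unit vector $\psi$, and write
$$\Phi=\langle\psi,\Gamma\psi\rangle\ge1,\qquad\phi_j=R_j\psi,\qquad d_j=\|\hat Q_{j+1}\phi_j\|.$$
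Since $0\preceq\hat Q_{j+1}\preceq I$, we have $d_j^2\le\|\phi_j\|^2-\|\phi_{j+1}\|^2$. Summation by parts and (A.5) give
$$\sum_{j=0}^{k-1}\lambda^jd_j^2\le\Phi,\qquad e^h\|\phi_{k-1}\|^2\le\Phi,\qquad|\phi_j|_t\le|\psi|_t\le\frac{\sqrt\Phi}\Lambda\quad(j<t).\tag{A.8}$$

**The value of $\beta$.** We have $\psi=\phi_{k-1}+\sum_{t<k}\hat Q_t\phi_{t-1}$ and $\hat Q_t=\hat Y_t^2\hat J_t^2$. By (A.5), (A.6) and (A.8),
$$\|(I-\hat Q_k)\psi\|\le(e^{-h/2}+k/\Lambda)\sqrt\Phi\le2e^{-h/2}\sqrt\Phi.$$
On the range of $P_v$, for $v\in V_k$, the operator $\chi$ is the sign $f(v)$, which $Y_v$ averages to zero. Hence $\hat Q_k\chi\hat Q_k=0$, and
$$|\langle\psi,\chi\psi\rangle|\le2\|(I-\hat Q_k)\psi\|\le4e^{-h/2}\Phi .$$
As $\chi$ is Hermitian and $\psi$ is arbitrary, $\|\Gamma^{-1/2}\chi\Gamma^{-1/2}\|\le4e^{-h/2}$.

**The value of $\mu$.** Put $\eta=\delta\sqrt\Phi/\Lambda+1/w$, and let $1\le j\le k-1$. Moving $\mathcal O$ through $R_j$ gives
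$$R_j\mathcal O\psi=\mathcal O\phi_j+C_j\phi_{j-1}+\sum_{t<j}(I-\hat Q_j)\cdots(I-\hat Q_{t+1})C_t\phi_{t-1}.$$
By (A.7) and (A.8), each term of the last sum has norm $O(\eta)$. The other vectors in this identity have norm $O(1)$, and $\|C_j\|^2=O(\eta)$. Therefore
$$\|R_j\mathcal O\psi\|^2-\|\phi_j\|^2\le2|\langle\mathcal O\phi_j,C_j\phi_{j-1}\rangle|+O(k\eta).\tag{A.9}$$

We insert $\hat Q_{j+1}$ on both sides of $C_j$. First apply (A.7) to $C_j$ with $\xi=\phi_{j-1}$. Then apply it to $C_j^\dagger$ with $\xi=\hat Q_{j+1}\mathcal O\phi_j$, for which (A.5) gives $|\xi|_{j+1}\le\sqrt\Phi/\Lambda+O(\delta)$. We obtain
$$\langle\mathcal O\phi_j,C_j\phi_{j-1}\rangle=\langle\hat Q_{j+1}\mathcal O\phi_j,\,C_j\hat Q_{j+1}\phi_{j-1}\rangle+O(\eta).$$
Here $\|\hat Q_{j+1}\mathcal O\phi_j\|\le d_j+O(\delta)$. Since $\phi_{j-1}=\phi_j+\hat Q_j\phi_{j-1}$, we also have $\|\hat Q_{j+1}\phi_{j-1}\|\le d_j+d_{j-1}$. The right side of (A.9) is thus
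$$O\big(\delta(d_j^2+d_{j-1}^2)+k\eta\big).$$

Multiply by $\lambda^j-\lambda^{j-1}$ and sum over $j$. Using $\lambda-1=O(h/k)$, (A.3) and (A.8), we find
$$\langle\psi,\mathcal O^\dagger\Gamma\mathcal O\psi\rangle-\Phi\le O\Big(\frac{h\delta}k\Phi+ke^h\eta+\frac{\Lambda^2k}w\Big)=O\Big(\frac{h\delta}k\Phi+\frac\delta k\sqrt\Phi+\frac{k^5e^{2h}}w\Big).$$
The hypothesis $w\ge k^{13}e^{4h}$ says exactly that the last term is at most $\delta/k$. Since $h\ge1$ and $\Phi\ge1$, the increase is $O(h\delta/k)\,\Phi$. This proves Lemma 3. $\square$
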